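# Sharp Rates for Misspecified Kernel Ridge Regression on Both Sides of the Embedding Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) is known to be minimax optimal over the interpolation space $[\mathcal H]^s$ when $\alpha_0-1/\beta<s\le2$, where $\beta$ is the eigenvalue decay rate and $\alpha_0$ is the embedding index. For smaller $s$, the available upper bounds contain logarithmic factors and have no matching lower bound. We prove that, under an embedding property of order $\alpha$ and finite noise variance, unmodified KRR has expected error $O(n^{-s/\max\{\alpha,\,s+1/\beta\}})$ for every $s\in(0,2]$. A trimmed form of the embedding property suffices, and it can hold with $\alpha<\alpha_0$. The rate is unimprovable for every $s\in(0,2]$ and $1/\beta\le\alpha<1$. For a Sobolev RKHS, we deduce that KRR is minimax optimal up to constants for all $s\in(0,2]$ and every doubling marginal distribution.

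## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\mu$ and regression function $f_\rho^*(x)=\mathbb E[y\mid x]$. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$, KRR returns
$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big\}.$$
We study the error $\|\hat f_\lambda-f_\rho^*\|_{L^2(\mu)}^2$ when $f_\rho^*$ lies in an interpolation space $[\mathcal H]^s$. The problem is misspecified when $s<1$.

Zhang, Li, Lu and Lin (2023) obtained the optimal rate $n^{-s\beta/(s\beta+1)}$ under two restrictions: $f_\rho^*\in L^q$ for a sufficiently large $q$, and $s+1/\beta>\alpha_0$. Both are automatic for a Sobolev RKHS if $\mu$ has a density bounded above and below. Zhang, Li and Lin (2024) removed the first restriction. The second already excludes $H^1([0,1])$ with a Beta$(3,3)$ design when $s\le1/4$.

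This paper treats all $s\in(0,2]$ and has three contributions.

- We prove the rate $n^{-s/\max\{\alpha,\,s+1/\beta\}}$ in expectation, for every $n$, without logarithms and with only a second moment of the noise. It includes the critical case $s+1/\beta=\alpha$.
- We need the embedding property only on a subset of $\mathcal X$. For some kernels this improves the embedding-index rate by a power of $n$.
- We determine the minimax rate for every Sobolev RKHS with a doubling marginal, and show that KRR attains it. This includes cases with $s+1/\beta\le\alpha_0$.

### 1.1 Related work

Caponnetto and De Vito (2007) settled the range $1\le s\le2$. Embedding properties were brought to the misspecified problem by Steinwart, Hush and Scovel (2009) and developed by Fischer and Steinwart (2020). Section 2.3 states the bounds closest to ours. Their proofs compare the empirical and population covariance operators in all directions at once, which costs a logarithm.

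Log-free bounds are known in other settings. Mourtada and Rosasco (2022) treat well-specified ridge regression with $\lambda\gtrsim1/n$, which corresponds to $\alpha=1$. We use the same leave-one-out identity. In their range the empirical leverage is bounded deterministically, and the absence of such a bound for $\lambda\ll1/n$ is our main difficulty. Krieg, Novak and Sonnleitner (2022) remove the logarithm for noiseless Sobolev recovery from uniform samples, using a local moving least squares method.

Our recursion over independent batches adapts the golfing scheme of Gross (2011); see also the multilevel method of Krieg (2019). Discarding large feature vectors is a standard way to bound a sample covariance from below (Oliveira, 2016). Pauwels, Bach and Vert (2018) relate Sobolev leverage scores to the design density.

## 2 Preliminaries

### 2.1 Basic concepts

Let $\mathcal X\subseteq\mathbb R^d$, let $\mathbb Ey^2<\infty$, and write $L^q=L^q(\mathcal X,\mu)$. The RKHS $\mathcal H$ is separable, with a continuous kernel satisfying $k(x,x)\le\kappa^2$. Put $k_x=k(x,\cdot)$ and define operators on $\mathcal H$ by
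$$T=\int k_x\otimes k_x\,d\mu(x),\qquad T_X=\frac1n\sum_{i=1}^nk_{x_i}\otimes k_{x_i},\qquad T_t=T+t .$$
Then $\hat f_\lambda=(T_X+\lambda)^{-1}\frac1n\sum_iy_ik_{x_i}$. Its population version is $f_\lambda=T_\lambda^{-1}\int f_\rho^*(x)k_x\,d\mu(x)$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $T$, with $L^2$-orthonormal eigenfunctions $e_i$. The space $[\mathcal H]^s$ consists of the functions $\sum_ia_i\lambda_i^{s/2}e_i$, with norm $\|a\|_{\ell^2}$. The leverage function and the effective dimension are
$$\mathcal N_x(t)=\langle k_x,T_t^{-1}k_x\rangle_{\mathcal H}=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_{L^2}^2+t\|f\|_{\mathcal H}^2},\qquad \mathcal N(t)=\int\mathcal N_x(t)\,d\mu(x)=\operatorname{tr}(TT_t^{-1}).$$
The embedding index is $\alpha_0=\inf\{\alpha:[\mathcal H]^\alpha\hookrightarrow L^\infty\}$.

### 2.2 Assumptions

**Assumption 2.1 (Eigenvalue decay).** For some $\beta>1$, $\lambda_i\le Ci^{-\beta}$.

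This gives $\mathcal N(t)\le C't^{-1/\beta}$. Next, call a set $G\subseteq\mathcal X$ *$A$-norming at scale $t$* if
$$\|f\|_{L^2}^2\le A\Big(\int_Gf^2\,d\mu+t\|f\|_{\mathcal H}^2\Big)\qquad\text{for all }f\in\mathcal H.\tag{1}$$

**Assumption 2.2 (Trimmed embedding of order $\alpha\in(0,1]$).** There is $A\ge1$ such that, for every $t>0$, the set $\{x:\mathcal N_x(t)\le At^{-\alpha}\}$ is $A$-norming at scale $t$.

Under the usual embedding property this set has full measure; see Proposition 3.3.

**Assumption 2.3 (Source condition).** $\|f_\rho^*\|_{[\mathcal H]^s}\le R$ for some $0<s\le2$ and $R>0$.

**Assumption 2.4 (Noise).** The noise $\epsilon=y-f_\rho^*(x)$ satisfies $\mathbb E[\epsilon^2\mid x]\le\sigma^2$.

### 2.3 Review of state-of-the-art results

Suppose that $\lambda_i\asymp i^{-\beta}$, that $\alpha_0<1$, and that the noise satisfies a Bernstein moment condition. Extending Fischer and Steinwart (2020) and Zhang et al. (2023), Zhang et al. (2024, Theorem 1) show that, at any fixed confidence level and for large $n$,
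$$\|\hat f_\lambda-f_\rho^*\|_{L^2}^2\lesssim\begin{cases}n^{-s\beta/(s\beta+1)},&s+1/\beta>\alpha_0,\\ (n/\log^pn)^{-s/\alpha},&s+1/\beta\le\alpha_0,\quad\text{for any }\alpha>\alpha_0,\ p>1.\end{cases}\tag{2}$$
Their Theorem 2 gives the minimax lower bound $n^{-s\beta/(s\beta+1)}$, which matches only the first line.

## 3 Main Results

**Theorem 3.1.** Let Assumptions 2.1–2.4 hold and choose $\lambda\asymp n^{-1/\max\{\alpha,\,s+1/\beta\}}$.

(i) For every $n\ge1$,
$$\mathbb E\|\hat f_\lambda-f_\rho^*\|_{L^2}^2\le C\,n^{-s/\max\{\alpha,\;s+1/\beta\}}.$$

(ii) If $s+1/\beta>\alpha$ and $\mathbb E[\epsilon^4\mid x]$ is bounded, then $\|\hat f_\lambda-f_\rho^*\|_{L^2}^2\le Cn^{-s\beta/(s\beta+1)}$ with probability tending to one.

The constant $C$ depends only on the constants in Assumptions 2.1–2.4 and in the choice of $\lambda$.

Part (i) comes from an oracle inequality that needs neither eigenvalue decay nor a source condition.

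**Theorem 3.2.** Let $n\ge1$, $\lambda>0$, $A\ge1$ and $\alpha\in(0,1]$. Suppose that, for every $t\ge\lambda$, the set
$$G(t)=\{x:\mathcal N_x(t)\le An(\lambda/t)^\alpha\}$$
is $A$-norming at scale $t$. Then, under Assumption 2.4 and for every $f_\rho^*\in L^2$,
$$\mathbb E\|\hat f_\lambda-f_\rho^*\|_{L^2}^2\le C(A,\alpha)\Big(\|f_\lambda-f_\rho^*\|_{L^2}^2+\frac{\sigma^2\mathcal N(\lambda)}n\Big).$$

**Proposition 3.3.** Assumption 2.2 holds with a given $\alpha\le1$ in each of the following cases:

(i) $[\mathcal H]^\alpha\hookrightarrow L^\infty$;

(ii) Assumption 2.1 holds, $[\mathcal H]^\theta\hookrightarrow L^q$ for some $\theta\ge0$ and $2<q<\infty$, and $\alpha=\frac1\beta+\frac{\theta q}{q-2}$.

**Remark 3.4.** If $s+1/\beta>\alpha_0$, take $\alpha$ slightly above $\alpha_0$ in case (i). Theorem 3.1(ii) then implies the main theorem of Zhang et al. (2023) and the first line of (2). Theorem 3.1(i) removes the logarithm from the second line. In case (ii), KRR attains $n^{-s\beta/(s\beta+1)}$ whenever $s\ge\theta q/(q-2)$, whatever the value of $\alpha_0$.

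### 3.1 Optimality for Sobolev RKHS

Let $\mathcal X$ be the closure of a bounded Lipschitz domain. Let $\mathcal H=H^r(\mathcal X)$ with $r>d/2$, equipped with any equivalent Hilbert norm. The measure $\mu$ is *doubling* if
$$0<\mu(B(x,2h))\le C_\mu\,\mu(B(x,h))\qquad\text{for all }x\in\mathcal X,\ h>0 .$$
Such a measure may be singular, or may have a density that vanishes or is unbounded. As before, $[\mathcal H]^s$ is defined with respect to $\mu$. Put $\mathcal N_\infty(t)=\sup_x\mathcal N_x(t)$ and
$$\lambda_*=\min\{\lambda>0:\ \mathcal N(\lambda)\le n\lambda^s\ \text{ and }\ \mathcal N_\infty(\lambda)\le n\}.$$

**Theorem 3.5.** Let $\mu$ be doubling, $0<s\le2$ and $R,\sigma>0$. Let $\mathcal P$ consist of the distributions with marginal $\mu$ that satisfy Assumptions 2.3 and 2.4. There are $c,C>0$ such that, for all sufficiently large $n$,
$$c\lambda_*^s\le\inf_{\hat f}\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho^*\|_{L^2}^2\le\sup_{\rho\in\mathcal P}\mathbb E\|\hat f_{\lambda_*}-f_\rho^*\|_{L^2}^2\le C\lambda_*^s .$$
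The infimum is over all estimators, and the lower bound already holds for Gaussian noise.

**Corollary 3.6.** Suppose that $\mu$ has a density comparable to $\operatorname{dist}(x,\partial\mathcal X)^a$, with $a\ge0$. Then $\lambda_i\asymp i^{-2r/d}$, $\alpha_0=\frac{d+a}{2r+a}$, and Assumption 2.2 holds with $\alpha=\alpha_0$. For every $s\in(0,2]$, the minimax rate is
$$n^{-\frac{2rs}{2rs+d}}+n^{-\frac{s(2r+a)}{d+a}},$$
and KRR attains it.

**Remark 3.7 (Sharpness).** Given $1/\beta\le\alpha<1$, take $r=\beta d/2$ and $a=(2r\alpha-d)/(1-\alpha)$. The corollary shows that no estimator improves the rate of Theorem 3.1 under its assumptions, for any $s\in(0,2]$.

### 3.2 Sketch of proof

At $\lambda\asymp n^{-1/\alpha}$ the sample can miss regions of mass much larger than $1/n$. We therefore cannot rely on the inequality $T_\lambda\preceq C(T_X+\lambda)$.

Let $u$ be the error of KRR on noiseless labels, and let $\ell(x)=n^{-1}\langle k_x,(T_X+\lambda)^{-1}k_x\rangle_{\mathcal H}$ be the empirical leverage. A leave-one-out identity controls $\mathbb E\int u^2(1+\ell)^{-2}d\mu$. It remains to show that $u$ does not concentrate where $\ell$ is large.

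We pass to a Poisson sample and split it into batches, one for each scale $2^j\lambda$. A large value of $\ell(x)$ forces one batch to behave very atypically on a small set that depends on $x$. Resampling the batch on that set makes the error independent of the atypical event. The cost of resampling is polynomial, while the event is exponentially rare. This yields $\mathbb E\int_{G(\lambda)}u^2(1+\ell)\,d\mu\le C\,\mathbb E\|u\|_{L^2}^2$, which closes the argument.

## 4 Examples

**A Beta design.** Take $\mathcal H=H^1([0,1])$ and $\mu=\mathrm{Beta}(3,3)$, so that $\beta=2$ and $\alpha_0=3/4$. By Corollary 3.6, the minimax rate is $n^{-2s/(2s+1)}$ for $1/4\le s\le2$ and $n^{-4s/3}$ for $s\le1/4$. KRR is optimal in both ranges, whereas (2) gives optimality only for $s>1/4$.

**A kernel for which trimming helps.** Fix $0<2a<\beta-1$. Let $x=(\xi_i)_{i\ge1}$ have independent symmetric coordinates, with $|\xi_i|=i^a$ with probability $i^{-4a}/2$ and $|\xi_i|=1$ otherwise. The input space can be identified with a Cantor set. The kernel $k(x,x')=\sum_ii^{-\beta}\xi_i\xi_i'$ is continuous, with $\lambda_i\asymp i^{-\beta}$ and $\alpha_0=(1+2a)/\beta$. Since $1\le\mathbb E\xi_i^2\le\mathbb E\xi_i^4\le3/2$, we have $[\mathcal H]^0\hookrightarrow L^4$. Hence Theorem 3.1 gives $n^{-s\beta/(s\beta+1)}$ for all $s\in(0,2]$. For $s<2a/\beta$, the bound (2) is polynomially slower.

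## 5 Conclusion and Discussion

The threshold $s=\alpha-1/\beta$ marks a change in the worst-case minimax rate, and KRR attains that rate on both sides of it. For Sobolev spaces with doubling marginals, optimality holds for each individual kernel and marginal. We do not claim this for arbitrary kernels. At and below the threshold our bounds are in expectation, and we do not determine their optimal dependence on a confidence level.

## A Proofs for general RKHS

Unmarked norms and inner products are those of $\mathcal H$, or operator norms. In Sections A.1 and A.2 and Appendix C, the hypothesis of Theorem 3.2 is in force, and $c,C$ depend only on $A$ and $\alpha$.

### A.1 Deterministic identities

For a finite counting measure $\Pi$ on $\mathcal X$, define
$$S_\Pi=\lambda+\frac1n\sum_{x\in\Pi}k_x\otimes k_x,\qquad \ell_\Pi(x)=\frac1n\langle k_x,S_\Pi^{-1}k_x\rangle,\qquad u_\Pi=f_\rho^*-\frac1nS_\Pi^{-1}\sum_{x\in\Pi}f_\rho^*(x)k_x .$$
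Sums count multiplicities. Adding points increases $S_\Pi$ and decreases $\ell_\Pi$. If $\Xi\le\Pi$, Cauchy–Schwarz gives, for any function $a$,
$$\Big\|S_\Pi^{-1/2}\frac1n\sum_{x\in\Xi}a(x)k_x\Big\|^2\le\frac1n\sum_{x\in\Xi}a(x)^2.\tag{3}$$
Subtracting the normal equations for $\Pi$ and $\Pi'$ gives
$$u_\Pi-u_{\Pi'}=-\frac1nS_\Pi^{-1}\int u_{\Pi'}(x)k_x\,d(\Pi-\Pi')(x).\tag{4}$$
In particular,
$$u_{\Pi+\delta_x}(x)=\frac{u_\Pi(x)}{1+\ell_\Pi(x)}.\tag{5}$$

Put $w=f_\rho^*-f_\lambda$, $v_\Pi=w-u_\Pi\in\mathcal H$, and $g_w=\int w(x)k_x\,d\mu=\lambda f_\lambda$. Then $S_\Pi v_\Pi=\frac1n\sum_{x\in\Pi}w(x)k_x-g_w$. By (3) and its population analogue,
$$\|S_\Pi^{1/2}v_\Pi\|^2\le\frac2n\sum_{x\in\Pi}w(x)^2+2\langle g_w,S_\Pi^{-1}g_w\rangle,\qquad\langle g_w,T_\lambda^{-1}g_w\rangle\le\|w\|_{L^2}^2.\tag{6}$$
Consequently, if $T_\lambda\preceq\Gamma S_\Pi$ with $\Gamma\ge1$, then
$$\|u_\Pi\|_{L^2}^2\le6\Gamma^2\Big(\|w\|_{L^2}^2+\frac1n\sum_{x\in\Pi}w(x)^2\Big),\qquad\operatorname{tr}(TS_\Pi^{-1})\le\Gamma\mathcal N(\lambda).\tag{7}$$

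One can always take $\Gamma=Cn^{1/\alpha}$. Indeed, for $t=\lambda(2A^2n)^{1/\alpha}$ we have $\mathcal N_x(t)\le1/(2A)$ on $G(t)$. Hence $A\int_{G(t)}f^2d\mu\le\frac12(\|f\|_{L^2}^2+t\|f\|^2)$, and (1) gives $\|T\|\le(2A+1)t$.

### A.2 Proof of Theorem 3.2

Let $X=\sum_{i\le n}\delta_{x_i}$, so that $S_X=T_X+\lambda$. Since $\hat f_\lambda-f_\rho^*=-u_X+\frac1nS_X^{-1}\sum_i\epsilon_ik_{x_i}$,
$$\mathbb E\|\hat f_\lambda-f_\rho^*\|_{L^2}^2\le\mathbb E\|u_X\|_{L^2}^2+\frac{\sigma^2}n\,\mathbb E\operatorname{tr}(TS_X^{-1}).$$
For $n<8$, (7) finishes the proof.

Let $n\ge8$ and $\nu=n-n^{2/3}\ge n/2$. Extend the inputs to an infinite i.i.d. sequence and take an independent $N\sim\mathrm{Poisson}(\nu)$. Then $\Pi=\sum_{i\le N}\delta_{x_i}$ is a Poisson process with intensity $\nu\mu$. Propositions C.2 and C.4 give
$$\mathbb E\operatorname{tr}(TS_\Pi^{-1})\le C\mathcal N(\lambda),\qquad\mathbb E\|u_\Pi\|_{L^2}^2\le C\|w\|_{L^2}^2 .$$
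The event $I=\{|N-\nu|\le n^{2/3}\}$ is independent of the inputs, and $\mathbb P(I)\ge1/2$ by Chebyshev's inequality. On $I$ we have $\Pi\le X$ and $n-N\le2n^{2/3}$. By monotonicity, $\mathbb E\operatorname{tr}(TS_X^{-1})\le2C\mathcal N(\lambda)$.

Let $\Omega=\{T\preceq8An^{1/3}S_X\}$. On $\Omega\cap I$, (3) and (4) give
$$\|u_X-u_\Pi\|_{L^2}^2\le8An^{-2/3}\sum_{N<i\le n}u_\Pi(x_i)^2 .$$
Given $N$ and $\Pi$, the points in this sum have law $\mu$. Therefore
$$\tfrac12\,\mathbb E\big[\|u_X\|_{L^2}^2\mathbf 1_\Omega\big]\le(2+32A)\,\mathbb E\|u_\Pi\|_{L^2}^2\le C\|w\|_{L^2}^2 .$$
Lemma C.5 with $t=n^{1/3}\lambda$ gives $\mathbb P(\Omega^c\mid x_i)\le Cn\exp(-cn^{\alpha/3})$ for each $i$. By (7),
$$\mathbb E\big[\|u_X\|_{L^2}^2\mathbf 1_{\Omega^c}\big]\le Cn^{1+2/\alpha}e^{-cn^{\alpha/3}}\|w\|_{L^2}^2\le C\|w\|_{L^2}^2.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.1

(i) Since $\lambda^{-\alpha}\lesssim n$, Assumption 2.2 implies the hypothesis of Theorem 3.2 after enlarging $A$. Write $f_\rho^*=\sum_ia_i\lambda_i^{s/2}e_i$. Then
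$$\lambda^{-s/2}w=\sum_i\frac{\lambda^{1-s/2}\lambda_i^{s/2}}{\lambda+\lambda_i}\,a_ie_i.\tag{8}$$
The fractions are at most one, so $\|w\|_{L^2}^2\le R^2\lambda^s$. Also $\mathcal N(\lambda)/n\lesssim\lambda^{-1/\beta}/n\lesssim\lambda^s$. This proves (i).

(ii) Apply Lemma C.5 with $(n^{-1/\alpha},\lambda)$ in place of $(\lambda,t)$. As $n\lambda^\alpha$ grows polynomially, $T_\lambda\preceq8AS_X$ with probability tending to one.

By dominated convergence, (8) converges in $L^2$ to some $w_0$ with $\|w_0\|_{L^2}\le R$. Markov's inequality and the law of large numbers give $\lambda^{-s}\frac1n\sum_iw(x_i)^2\to\|w_0\|_{L^2}^2$ in probability. By (7), $\|u_X\|_{L^2}^2\le C\lambda^s$ with probability tending to one.

The squared $L^2$ norm of the noise term is a quadratic form $\epsilon^\top B\epsilon$, where $B\succeq0$ depends only on the inputs. When $T_\lambda\preceq8AS_X$, (3) and (7) give $\|B\|\le8A/n$ and $\operatorname{tr}B\le C\lambda^{-1/\beta}/n$. The conditional mean of the form is at most $\sigma^2\operatorname{tr}B$. Its conditional variance is $O(\operatorname{tr}B^2)=O(\lambda^{-1/\beta}/n^2)$. It therefore exceeds its conditional mean by $\lambda^{-1/\beta}/n\asymp\lambda^s$ with probability $O(\lambda^{1/\beta})$, which tends to zero. ∎

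### A.4 Proof of Proposition 3.3

(i) By Fischer and Steinwart (2020, Theorem 9), the embedding means that $\sum_i\lambda_i^\alpha e_i(x)^2\le M^2$ almost everywhere, for some finite $M$. Hence $\mathcal N_x(t)=\sum_i\frac{\lambda_i}{\lambda_i+t}e_i(x)^2\le M^2t^{-\alpha}$ almost everywhere.

(ii) Let $G=\{x:\mathcal N_x(t)\le At^{-\alpha}\}$. Markov's inequality gives $\mu(G^c)\le CA^{-1}t^{\theta q/(q-2)}$. Since $\theta\le1$, we have $(t/\lambda_i)^\theta\le1+t/\lambda_i$. By Hölder's inequality, for large $A$,
$$\int_{G^c}f^2d\mu\le\|f\|_{L^q}^2\,\mu(G^c)^{1-2/q}\le CA^{2/q-1}t^\theta\|f\|_{[\mathcal H]^\theta}^2\le\tfrac12\big(\|f\|_{L^2}^2+t\|f\|^2\big).$$
This implies (1). ∎

## B Proofs for Sobolev RKHS

Constants may now depend on $\mathcal X,\mathcal H,\mu,s,R,\sigma$. Since the domain is Lipschitz, every ball $B(x,h)$ with $x\in\mathcal X$ and $h\le1$ contains an *interior ball* $B(y,c_0h)\subseteq\mathcal X$.

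For $0<t\le1$, let $h_t(x)$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ with $\mu(B(x,h))h^{2r-d}\le t$. Put $p_t(x)=\mu(B(x,h_t(x)))$. Doubling gives, uniformly in $x$ and $t$,
$$p_t(x)\,h_t(x)^{2r-d}\asymp t.\tag{9}$$
Fix $\psi\in C_c^\infty(B(0,1))$ with $0\le\psi\le1$ and $\psi=1$ on $B(0,\frac12)$. By doubling and scaling, the bump $\psi_{x,t}=\psi((\cdot-x)/h_t(x))$ satisfies
$$\|\psi_{x,t}\|_{L^2}^2\asymp p_t(x),\qquad\|\psi_{x,t}\|_{H^r(\mathbb R^d)}^2\le Ch_t(x)^{d-2r}\le Cp_t(x)/t.\tag{10}$$

**Lemma B.1.** There is $\gamma\in(0,1)$ such that, uniformly in $x\in\mathcal X$ and $0<\lambda\le t\le1$:

(a) $\mathcal N_x(t)\asymp1/p_t(x)$;

(b) $\mathcal N_x(t)\le C(\lambda/t)^\gamma\mathcal N_x(\lambda)$;

(c) $\lambda_m\ge ct$ for some integer $m\ge c\,\mathcal N(t)$.

*Proof.* (a) Testing with $\psi_{x,t}$ gives the lower bound. For the upper bound, let $h=h_t(x)$ and $B=B(x,h)$, and let $P$ be a polynomial of degree at most $r$. Equivalence of norms on polynomials gives
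$$\sup_{B(y,c_0h/2)}|P|\ge c\sup_B|P|,\qquad\sup_B|\nabla P|\le Ch^{-1}\sup_B|P|.$$
So $|P|\ge c\sup_B|P|$ on a ball of radius $c'h$ inside the interior ball. By doubling, $\sup_BP^2\le C\mu(B)^{-1}\int_BP^2d\mu$.

Extend $f\in\mathcal H$ boundedly to $H^r(\mathbb R^d)$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding give such a $P$ with $\sup_B|f-P|\le Ch^{r-d/2}\|f\|$. Therefore
$$f(x)^2\le C\Big(\frac1{\mu(B)}\int_Bf^2d\mu+h^{2r-d}\|f\|^2\Big)\le\frac C{p_t(x)}\big(\|f\|_{L^2}^2+t\|f\|^2\big).$$

(b) The interior ball of $B(x,h)$ contains a ball of radius $c_0h/4$ disjoint from $B(x,c_0h/4)$. By doubling, $\mu(B(x,c_0h/4))\le(1-c)\mu(B(x,h))$. Iterating gives $\mu(B(x,h'))\le C(h'/h)^\varepsilon\mu(B(x,h))$ for $h'\le h\le1$ and some $\varepsilon>0$. With (9), this yields $\lambda/t\ge c\,(p_\lambda(x)/p_t(x))^{1+(2r-d)/\varepsilon}$. Now use (a).

(c) The radii $h_t(x)$ take finitely many values. Greedily select disjoint balls $B(z_l,h_t(z_l))$, $1\le l\le m$, in order of decreasing radius. Every $x$ then lies in some $B(z_l,2h_t(z_l))$ with $h_t(z_l)\ge h_t(x)$. For that $l$, (9) gives $p_t(x)\ge cp_t(z_l)$. By (a) and doubling, $\mathcal N(t)\le Cm$.

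The bumps $\psi_{z_l,t}$ have disjoint supports, so
$$\Big\|\sum_la_l\psi_{z_l,t}\Big\|_{H^r(\mathbb R^d)}^2\le C\sum_la_l^2\|\psi_{z_l,t}\|_{H^r(\mathbb R^d)}^2 .$$
For fractional $r$, this holds because at most two bumps contribute at each pair of points in the Slobodeckij integral. By (10), $\|f\|_{L^2}^2\ge ct\|f\|^2$ on their $m$-dimensional span. The min–max principle gives $\lambda_m\ge ct$. ∎

**Proof of Theorem 3.5.** The functions $\mathcal N$ and $\mathcal N_\infty$ are nonincreasing, while $t\mathcal N(t)$ and $t\mathcal N_\infty(t)$ are nondecreasing. Hence both are continuous. So $\lambda_*$ is well defined, tends to zero, and satisfies one of its two constraints with equality. Take $n$ so large that $\lambda_*\le1$.

*Upper bound.* Apply Theorem 3.2 with $\lambda=\lambda_*$, $\alpha=\gamma$ and a large constant $A\ge\kappa^2$. For $\lambda_*\le t\le1$, Lemma B.1(b) gives $G(t)=\mathcal X$. For $t>1$, every set is $A$-norming. By (8), the risk is at most $C(R^2\lambda_*^s+\sigma^2\mathcal N(\lambda_*)/n)\le C\lambda_*^s$.

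*Lower bound when $\mathcal N(\lambda_*)=n\lambda_*^s$.* Use $N(0,\sigma^2)$ noise, and take $m$ from Lemma B.1(c) at $t=\lambda_*$. Consider
$$f_\omega=b\sum_{i\le m}\omega_ie_i,\qquad\omega\in\{\pm1\}^m,\qquad b^2=\min\{R^2\lambda_m^s/m,\ \sigma^2/n\}.$$
These functions satisfy the source condition. Changing one sign gives Kullback–Leibler divergence $2nb^2/\sigma^2\le2$ between the sample laws. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives minimax risk at least $cmb^2\ge c\lambda_*^s$.

*Lower bound when $\mathcal N_\infty(\lambda_*)=n$.* Here $n\le\kappa^2/\lambda_*$, so $\mathcal N(\lambda_*)\le\kappa^2\lambda_*^{s-1}$. For large $n$ this forces $s\le1$. By Lemma B.1(a), some $x$ has $p_{\lambda_*}(x)\le C/n$. Put
$$f=c\lambda_*^{s/2}\,\psi_{x,\lambda_*}/\|\psi_{x,\lambda_*}\|_{L^2}.$$
By (10), $\|f\|_{[\mathcal H]^s}\le\|f\|_{L^2}^{1-s}\|f\|^s\le R$ for small $c$. With probability at least $(1-C/n)^n\ge c'$, no input falls in the support of $f$. On that event the data have the same law under $f$ and $-f$. Every estimator therefore has risk at least $c'\|f\|_{L^2}^2\asymp\lambda_*^s$ under one of them. ∎

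**Proof of Corollary 3.6.** Interior balls show that $\mu(B(x,h))\asymp h^d(h+\operatorname{dist}(x,\partial\mathcal X))^a$ for $h\le1$. Thus $\mu$ is doubling. Put $\alpha=(d+a)/(2r+a)$. By (9), $p_t(x)\ge ct^\alpha$, and $p_t(x)\asymp t^\alpha$ on the boundary. Hence $\mathcal N_\infty(t)\asymp t^{-\alpha}$ for $t\le1$. Together with $\mathcal N_\infty(t)\le\kappa^2/t$, this gives Assumption 2.2.

For $\alpha<\alpha'<1$, the sum $\sum_i\lambda_i^{\alpha'}e_i(x)^2=c_{\alpha'}\int_0^\infty t^{\alpha'-1}\mathcal N_x(t)\,dt$ is bounded, so $\alpha_0\le\alpha$. The proof of Proposition 3.3(i) and continuity in $x$ give $\alpha_0\ge\alpha$.

The density is bounded, so comparison with the classical eigenvalues under Lebesgue measure gives $\lambda_i\le Ci^{-2r/d}$. Placing $i$ disjoint bumps of radius $ci^{-1/d}$ in a fixed ball away from the boundary gives the reverse bound. Thus $\mathcal N(t)\asymp t^{-d/(2r)}$ and $\lambda_*\asymp n^{-1/\max\{\alpha,\,s+d/(2r)\}}$. Apply Theorem 3.5. ∎

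## C Useful propositions for upper bounds

Let $\Pi$ be a Poisson process with intensity $\nu\mu$, where $n/2\le\nu\le n$. Write $\Pi=\sum_{j\ge1}\Pi_j$, with independent Poisson processes $\Pi_j$ of intensity $\nu_j\mu$ and
$$\nu_j=(2^{\alpha/2}-1)\,2^{-\alpha j/2}\nu .$$
Put $\Pi_{>i}=\sum_{j>i}\Pi_j$ and $\ell_{>i}=\ell_{\Pi_{>i}}$. Define
$$t_j=2^j\lambda,\quad G_j=G(t_j),\quad Q_j=T+t_j,\quad\|g\|_j=\|Q_j^{-1/2}g\|,\quad\theta_j=\frac{An2^{-\alpha j}}{\nu_j}\asymp2^{-\alpha j/2}.$$
The norms $\|\cdot\|_j$ decrease with $j$, and $\|k_x\|_j^2\le\nu_j\theta_j\le An$ on $G_j$. Finally, let $\eta=1/(16A)$ and
$$D_j=t_j+\int_{G_j}k_x\otimes k_x\,d\mu,\qquad\hat D_j=t_j+\frac1{\nu_j}\int_{G_j}k_x\otimes k_x\,d\Pi_j .$$
By (1), $Q_j\preceq2AD_j$. This and the choice of $\nu_j$ give
$$\|Q_j^{1/2}D_j^{-1}g\|\le2A\|g\|_j,\qquad\hat D_j\preceq C2^jS_{\Pi_j}.\tag{11}$$

The first lemma shows that a large deviation of one batch can be detected on a small set.

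**Lemma C.1.** There is $j_0=j_0(A,\alpha)$ with the following property. Let $j>j_0$, and let $h\in\mathcal H$ be deterministic with $\|Q_j^{1/2}h\|\le1$. For $m\ge1$, put
$$U_m=\{x\in G_j:h(x)^2>4^{-m}\nu_j\theta_j\},\qquad V_{j,m}=4^m/\theta_j,\qquad\pi_{j,m}=2\exp(-c\,2^{m/2}2^{\alpha j/8}).$$
Then $\max\{1,\nu_j\mu(U_m)\}\le V_{j,m}$, and there are sets $\mathcal E_m$ of configurations on $U_m$ such that:

(a) if $\|(\hat D_j-D_j)h\|_j>\eta$, then $\Pi_j|_{U_m}\in\mathcal E_m$ for some $m$;

(b) $\mathbb P(\Pi_j|_{U_m}\in\mathcal E_m)\le\pi_{j,m}$, and $\mathbb P(\Pi_j|_{U_m}+\delta_x\in\mathcal E_m)\le\pi_{j,m}$ for every $x\in U_m$.

*Proof.* Choose $j_0$ so that $\theta_j$ is small for $j>j_0$. Since $\|h\|_{L^2}\le1$, Markov's inequality bounds $\mu(U_m)$. Put $z_x=Q_j^{-1/2}k_x$. On $G_j$ we have $h(x)^2\le\|z_x\|^2\le\nu_j\theta_j$, so $U_0=\emptyset$. Define
$$\zeta_m=\int_{U_m\setminus U_{m-1}}\frac{h(x)z_x}{\nu_j}\,d(\Pi_j-\nu_j\mu)(x),\qquad Z_m=\sum_{l\le m}\zeta_l,\qquad s_m^2=\mathbb E\|\zeta_m\|^2 .$$
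The $\zeta_m$ are independent, and $Z_m\to Q_j^{-1/2}(\hat D_j-D_j)h$. Moreover,
$$\sum_ms_m^2=\nu_j^{-1}\int_{G_j}h(x)^2\|z_x\|^2d\mu\le\theta_j .$$

Let $\varepsilon_m=2^{-m/2}\theta_j^{1/4}$. The integrand of $\zeta_m$ has norm at most $2^{1-m}\theta_j\le2\varepsilon_m^2$. For a unit vector $a$ we have $\int\langle a,z_x\rangle^2d\mu\le1$, so $\mathbb E\langle a,\zeta_m\rangle^2\le4^{1-m}\theta_j=(2\varepsilon_m^2)^2$. Apply Lemma D.2 to $\zeta_m$ and to $\langle a,\zeta_m\rangle$, with $\tau=1/(4C_0\varepsilon_m)\ge1$:
$$\mathbb P(\|\zeta_m\|>2s_m+\varepsilon_m)\le e^{-\tau},\qquad\mathbb P(\langle a,\zeta_m\rangle>4\varepsilon_m^2+\varepsilon_m)\le e^{-\tau}.\tag{12}$$

Let $\mathcal E_m$ consist of the configurations for which
$$\|\zeta_m\|>2s_m+2\varepsilon_m\qquad\text{or}\qquad\langle Z_{m-1},\zeta_m\rangle>2\varepsilon_m\|Z_{m-1}\| .$$
An added point either changes only $Z_{m-1}$, or shifts $\zeta_m$ by at most $2\varepsilon_m^2$. We may assume $6\varepsilon_m^2\le\varepsilon_m$. Conditioning on $\Pi_j|_{U_{m-1}}$ and using (12) proves both parts of (b).

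If none of these events occurs, then for every $m$,
$$\|Z_m\|^2\le\|Z_{m-1}\|^2+4\varepsilon_m\|Z_{m-1}\|+8s_m^2+8\varepsilon_m^2 .$$
Summing, the finite number $Z=\sup_m\|Z_m\|$ satisfies $Z^2\le C\theta_j^{1/4}Z+C\theta_j^{1/2}$. Hence $Z\le C\theta_j^{1/4}\le\eta$ for large $j_0$, which proves (a). ∎

**A recursion across scales.** Put $R_j=\eta Q_j(\hat D_j+\eta Q_j)^{-1}$. With $B_j=Q_j^{-1/2}\hat D_jQ_j^{-1/2}$, we have $Q_j^{-1/2}R_jQ_j^{1/2}=\eta(B_j+\eta)^{-1}$. Spectral calculus gives
$$\|R_jg\|_j\le\|g\|_j,\qquad\|R_j\hat D_jh\|_j\le\eta\|Q_j^{1/2}h\|,\qquad\|\hat D_j^{-1/2}(I-R_j)g\|^2\le\frac{\|g\|_j^2}{4\eta}.\tag{13}$$

Fix $i\ge j_0$, $g\in\mathcal H$ and $b>0$ with $\|g\|_i\le b$. Start from $g_{i+1}=g$, and for $j>i$ define
$$g_{j+1}=R_jg_j,\qquad b_j=\max\{\|g_j\|_j,\ 4^{-j}b\},\qquad h_j=\frac{D_j^{-1}g_j}{2Ab_j}.$$
Then $h_j$ depends only on $\Pi_{i+1},\dots,\Pi_{j-1}$, and $\|Q_j^{1/2}h_j\|\le1$ by (11).

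Say that step $j$ *fails* if $\|(\hat D_j-D_j)h_j\|_j>\eta$. By Lemma C.1, applied conditionally, this has probability at most $\sum_m\pi_{j,m}$. Let $J$ be the last failing step, with $J=i$ if none fails. Then $J$ is almost surely finite, and $\mathbb E2^J\le C2^i$.

**Proposition C.2.** Almost surely, $\langle g,S_{\Pi_{>i}}^{-1}g\rangle\le C2^Jb^2$. In particular, $\mathbb ES_\Pi^{-1}\preceq CT_\lambda^{-1}$.

*Proof.* By (13), $b\ge b_{i+1}\ge b_{i+2}\ge\cdots$. Write $g_j=2Ab_j\big(\hat D_jh_j-(\hat D_j-D_j)h_j\big)$. If step $j$ does not fail, (13) gives $\|g_{j+1}\|_{j+1}\le4A\eta b_j=b_j/4$. Hence $b_{j+1}\le b_j/4$ for all $j>J$.

Let $S=S_{\Pi_{>i}}$ and expand $g=\sum_{i<j<L}(I-R_j)g_j+g_L$. The remainder satisfies $\|S^{-1/2}g_L\|\le(2^L+\kappa^2/\lambda)^{1/2}b_L\to0$. By (11) and (13),
$$\|S^{-1/2}g\|\le C\sum_{j>i}2^{j/2}b_j\le C2^{J/2}b .$$
For the last assertion, take $i=j_0$ and $b=\|T_\lambda^{-1/2}g\|$, and take expectations. ∎

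The next proposition is the main step. It shows that the error does not concentrate on points of large empirical leverage.

**Proposition C.3.** $\displaystyle\mathbb E\int_{G(\lambda)}u_\Pi^2(1+\ell_\Pi)\,d\mu\le C\,\mathbb E\|u_\Pi\|_{L^2}^2.$

*Proof.* Let $F=\mathbb E\|u_\Pi\|_{L^2}^2$, which is finite by (7). For $i\ge j_0$, put
$$W_i=\{x:\|k_x\|_i^2\le An\}\supseteq G(\lambda)\cup G_i,\qquad F_i=\mathbb E\int_{W_i}u_\Pi^2(1+\ell_{>i})\,d\mu .$$
Note that $F_i\le(1+\kappa^2/(n\lambda))F$ for every $i$.

*Step 1: reduction to local events.* Fix $i$. For each $x\in W_i$, run the recursion with $g=k_x$ and $b=\sqrt{An}$, obtaining $J(x)$, $b_j(x)$ and $h_{j,x}$. Let $U_{j,m}(x)$ and $\mathcal E_{j,m}(x)$ be the objects of Lemma C.1 for $h=h_{j,x}$. Their explicit construction makes them jointly measurable in $x$ and the sample.

Proposition C.2 gives $\ell_\Pi(x)\le\ell_{>i}(x)\le C2^{J(x)}$. Hence, by Lemma C.1(a),
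$$F_i\le C2^iF+C\sum_{j>i}\sum_{m\ge1}2^j\int_{W_i}\mathbb E\,Y_{j,m}(x)\,d\mu(x),\tag{14}$$
where
$$Y_{j,m}(x)=u_\Pi(x)^2\,\mathbf 1\{J(x)=j\}\,\mathbf 1\{\Pi_j|_{U_{j,m}(x)}\in\mathcal E_{j,m}(x)\}.$$

*Step 2: resampling.* Fix $j,m,x$, and drop these indices from $U,\mathcal E,V,\pi$. Let $\mathcal G$ be generated by all batches other than $\Pi_j$. Then $U$, $\mathcal E$ and $\ell_{>j}$ are $\mathcal G$-measurable. Put $q(z)=\mathbb E[u_\Pi(z)^2\mid\mathcal G]$, which does not depend on $x$.

Let $\Xi=\Pi_j|_U$. Given all batches, draw a fresh Poisson process $\Xi'$ of intensity $\nu_j\mu|_U$, and set $\Pi'=\Pi-\Xi+\Xi'$. Given $\mathcal G$, the pair $(\Pi',\Xi')$ is independent of $\Xi$, and $\Pi'$ has the same law as $\Pi$.

Evaluate (4) at $x$. Bound the contribution of $\Xi$ by (3). For the contribution of $\Xi'$, use
$$n^{-1}|\langle k_x,S_\Pi^{-1}k_z\rangle|\le\big(\ell_\Pi(x)\,\ell_{>j}(z)\big)^{1/2}.$$
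On the event $\{J(x)=j,\ |\Xi'|\le2V\}$, this gives
$$u_\Pi(x)^2\le3u_{\Pi'}(x)^2+C2^j\sum_{z\in\Xi}u_{\Pi'}(z)^2+C2^jV\sum_{z\in\Xi'}\ell_{>j}(z)u_{\Pi'}(z)^2.\tag{15}$$
Given all batches, $|\Xi'|\le2V$ with probability at least $1/2$. So $\mathbb E[Y_{j,m}(x)\mid\mathcal G]$ is at most twice the conditional expectation of $\mathbf 1\{\Xi\in\mathcal E\}$ times the right side of (15).

Conditional independence, Lemma C.1(b) and the Mecke formula (Lemma D.1) bound the three resulting terms:
$$\begin{aligned}
\mathbb E\big[\mathbf 1\{\Xi\in\mathcal E\}\,u_{\Pi'}(x)^2\bigm|\mathcal G\big]&\le\pi\,q(x),\\
\mathbb E\Big[\mathbf 1\{\Xi\in\mathcal E\}\sum_{z\in\Xi}u_{\Pi'}(z)^2\Bigm|\mathcal G\Big]&=\nu_j\int_U\mathbb P(\Xi+\delta_z\in\mathcal E\mid\mathcal G)\,q(z)\,d\mu(z)\le\pi\nu_j\int_Uq\,d\mu,\\
\mathbb E\Big[\mathbf 1\{\Xi\in\mathcal E\}\sum_{z\in\Xi'}\ell_{>j}(z)u_{\Pi'}(z)^2\Bigm|\mathcal G\Big]&\le\pi\nu_j\int_U\ell_{>j}(z)\,\mathbb E[u_{\Pi'+\delta_z}(z)^2\mid\mathcal G]\,d\mu(z)\le\pi\nu_j\int_U\ell_{>j}\,q\,d\mu .
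\end{aligned}$$
The last inequality uses (5). Since $V\ge1$,
$$\mathbb E[Y_{j,m}(x)\mid\mathcal G]\le C\pi\Big(q(x)+2^jV\nu_j\int_{U_{j,m}(x)}(1+\ell_{>j})\,q\,d\mu\Big).\tag{16}$$

*Step 3: the sets $U_{j,m}(x)$ overlap little.* We claim that, for every $z\in G_j$,
$$\nu_j\,\mu\{x\in W_i:z\in U_{j,m}(x)\}\le16^jV_{j,m}.\tag{17}$$
The operator $M=R_{j-1}\cdots R_{i+1}$, with $M=I$ if $j=i+1$, does not depend on $x$. By (13), it satisfies $\|Mg\|_j\le\|g\|_i$. By (11),
$$|(D_j^{-1}Mg)(z)|\le\|k_z\|_j\cdot2A\|Mg\|_j\le2A\sqrt{An}\,\|g\|_i .$$
This linear functional of $g$ therefore equals $\langle a,g\rangle$ for some $a\in\mathcal H$ with $\|a\|_{L^2}\le\|Q_i^{1/2}a\|\le2A\sqrt{An}$. Now $h_{j,x}(z)=a(x)/(2Ab_j(x))$ and $b_j(x)\ge4^{-j}\sqrt{An}$. Thus $\int_{W_i}h_{j,x}(z)^2d\mu(x)\le16^j$, and Markov's inequality gives (17).

*Step 4: absorption.* Integrate (16) over $x\in W_i$, and use Fubini's theorem, (17) and $G_j\subseteq W_j$:
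$$\int_{W_i}\mathbb E\,Y_{j,m}\,d\mu\le C\pi_{j,m}\big(F+32^jV_{j,m}^2F_j\big).$$
Substituting in (14) gives, for all $i\ge j_0$,
$$F_i\le C2^iF+\sum_{j>i}\omega_jF_j,\qquad\omega_j=C\,64^j\sum_{m\ge1}V_{j,m}^2\pi_{j,m}\le C\exp(-c\,2^{\alpha j/8}).$$
Choose $j_1=j_1(A,\alpha)\ge j_0$ with $\sum_{j>j_1}2^j\omega_j\le1/2$. The finite number $F_*=\sup_{i\ge j_1}2^{-i}F_i$ then satisfies $F_*\le CF+F_*/2$. Hence $F_{j_1}\le CF$. Since $G(\lambda)\subseteq W_{j_1}$ and $\ell_\Pi\le\ell_{>j_1}$, the proposition follows. ∎

**Proposition C.4.** $\mathbb E\|u_\Pi\|_{L^2}^2\le C\|w\|_{L^2}^2$.

*Proof.* By (6) and Proposition C.2, $\mathbb E\|S_\Pi^{1/2}v_\Pi\|^2\le C\|w\|_{L^2}^2$. The Mecke formula, (5) and $u_\Pi=w-v_\Pi$ give
$$\mathbb E\int\frac{u_\Pi^2}{(1+\ell_\Pi)^2}\,d\mu=\frac1\nu\,\mathbb E\sum_{x\in\Pi}u_\Pi(x)^2\le2\|w\|_{L^2}^2+\frac{2n}\nu\,\mathbb E\|S_\Pi^{1/2}v_\Pi\|^2\le C\|w\|_{L^2}^2 .$$
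Write $F=\mathbb E\|u_\Pi\|_{L^2}^2$. Applying (1) to $v_\Pi$ at scale $\lambda$ gives
$$F\le C\|w\|_{L^2}^2+4A\,\mathbb E\int_{G(\lambda)}u_\Pi^2\,d\mu .$$
For any $K>0$ we have $1\le K^2(1+\ell_\Pi)^{-2}+(1+\ell_\Pi)/K$. Proposition C.3 therefore yields
$$F\le C(1+K^2)\|w\|_{L^2}^2+CF/K .$$
Take $K=2C$ and recall that $F<\infty$. ∎

The last lemma concerns the original i.i.d. sample.

**Lemma C.5.** For $n\ge2$, $t\ge\lambda$ and each $i\le n$,
$$\mathbb P\big(T_t\not\preceq8A(T_X+t)\bigm|x_i\big)\le Cn\exp\big(-c(t/\lambda)^\alpha\big).$$

*Proof.* Put $z_x=\mathbf 1_{G(t)}(x)T_t^{-1/2}k_x$, $L=An(\lambda/t)^\alpha$ and $\Sigma=\mathbb E\,z_x\otimes z_x\preceq I$. The centered operator $Y=z_x\otimes z_x-\Sigma$ satisfies $\|Y\|\le L$. It also satisfies $\mathbb EY^2\preceq V:=L(\Sigma+P)$, where $P$ is any rank-one orthogonal projection. We have $L\le\|V\|\le2L$ and $\operatorname{tr}V/\|V\|\le An+1$.

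By Lemma D.3, the average of $Y$ over the other $n-1$ inputs has norm at most $1/(4A)$, except with the stated probability. In that case (1) gives
$$2(T_X+t)\succeq t+\int_{G(t)}k_x\otimes k_x\,d\mu-\frac{T_t}{4A}\succeq\frac{T_t}{4A}.\qquad\blacksquare$$

## D Auxiliary lemmas

In the first two lemmas, $\Pi$ is a Poisson process with finite intensity measure $\Lambda$.

**Lemma D.1 (Mecke formula; Last and Penrose, 2017, Theorem 4.1).** For measurable $\Phi\ge0$,
$$\mathbb E\sum_{x\in\Pi}\Phi(x,\Pi)=\int\mathbb E\,\Phi(x,\Pi+\delta_x)\,d\Lambda(x).$$

**Lemma D.2 (Reynaud-Bouret, 2003).** Let $\phi$ be a measurable map into a separable Hilbert space, with $\|\phi\|\le b$ and $\sup_{\|a\|\le1}\int\langle a,\phi\rangle^2d\Lambda\le v$. Let $Z=\|\int\phi\,d(\Pi-\Lambda)\|$. There is an absolute constant $C_0$ such that, for all $\tau>0$,
$$\mathbb P\big(Z>2\,\mathbb EZ+C_0(\sqrt{v\tau}+b\tau)\big)\le e^{-\tau}.$$

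This is the Poisson form of Talagrand's inequality, applied to the functions $\langle a,\phi\rangle$ with $a$ in a countable dense subset of the unit ball. Atoms of $\Lambda$ are handled by attaching independent uniform marks to the points.

**Lemma D.3 (Operator Bernstein inequality; Minsker, 2017, in the form stated by Zhang et al., 2023).** Let $Y_1,\dots,Y_m$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators. Suppose that $\|Y_l\|\le L$ and $\mathbb EY_l^2\preceq V$, where $V$ is trace class. For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Big\|\frac1m\sum_{l=1}^mY_l\Big\|\le\frac{2LB}{3m}+\sqrt{\frac{2\|V\|B}m},\qquad B=\ln\frac{4\operatorname{tr}V}{\delta\|V\|}.$$
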